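\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cm}[1]{\langle #1\rangle}

\begin{document}

\title{On the Convergence of Generalized Jacobi, Gauss-Seidel\\ and SOR Methods: A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saha and Chakrabarty showed that the generalized Jacobi and Gauss-Seidel methods, and the generalized SOR method with $0<\omega\le 1$, converge whenever the comparison matrix of the coefficient matrix is a nonsingular $M$-matrix. A short proof of this theorem is given. It uses only the triangle inequality, a Neumann series and a telescoping sum, and it does not examine the spectrum of the iteration matrix. The same argument yields a componentwise error bound and their theorem on overrelaxation. The bound is illustrated by an exact example.
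\end{abstract}

\section{Introduction}

Diagonal dominance is one of the oldest criteria for the convergence of relaxation methods. Since the work of Ostrowski \cite{Ost37,Ost56} it has been studied in the wider setting of $H$-matrices.

Let $A\in\mathbb{C}^{n,n}$ and $b\in\mathbb{C}^n$. For the system
\begin{equation}\label{sys}
Ax=b,
\end{equation}
each splitting $A=M-N$ with $M$ nonsingular defines the iteration
\begin{equation}\label{iter}
Mx^{(k+1)}=Nx^{(k)}+b,\qquad k=0,1,2,\dots
\end{equation}
The Jacobi, Gauss-Seidel and successive overrelaxation (SOR) splittings are built from the diagonal and the two triangular parts of $A$.

In \cite{Sal07}, Salkuyeh replaced the diagonal by a band. He proved that the resulting generalized Jacobi (GJ) and generalized Gauss-Seidel (GGS) methods converge for strictly diagonally dominant (SDD) matrices and for nonsingular $M$-matrices. Saha and Chakrabarty \cite{SC18} introduced the corresponding generalized SOR (GSOR) method, with relaxation factor $\omega$. Their main result \cite[Theorems 2.11, 2.12 and 3.18]{SC18} is the following.

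\begin{quote}\itshape
If the comparison matrix of $A$ is a nonsingular $M$-matrix, then GJ, GGS, and GSOR with $0<\omega\le1$ converge for every bandwidth and every initial guess.
\end{quote}

Two kinds of proof are in common use for such results. The first excludes eigenvalues $\lambda$ of $M^{-1}N$ with $|\lambda|\ge1$ by showing that $\lambda M-N$ is nonsingular, and then applies the spectral radius criterion; see Bagnara \cite{Bag95} for the classical methods. This is the route taken for GSOR in \cite{SC18}. It needs an estimate for the complex numbers $\lambda\omega/(\lambda-1+\omega)$ and $\omega/(\lambda-1+\omega)$. It also presupposes that $M$, which is no longer triangular, is invertible.

The second kind majorizes $M^{-1}N$ by a nonnegative matrix formed from comparison matrices. The majorant is then controlled by Perron--Frobenius theory or by a maximum norm. The proofs for GJ and GGS in \cite{SC18}, the $H$-splittings of Frommer and Szyld \cite{FS92}, and Wihler's form of the Sassenfeld criterion \cite{Wih22} are of this kind. These criteria do not apply directly to GSOR, as Section~4 shows.

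The proof given here needs neither eigenvalues nor a majorant of $M^{-1}N$. If $d$ is a step of (\ref{iter}), then $Md$ is the residual before the step and $Nd$ is the residual after it. For all three methods the triangle inequality gives
\[
|Md|-|Nd|\ \ge\ \cm{A}\,|d|,
\]
where $\cm{A}$ is the comparison matrix. Summed over the steps, the left side telescopes, and convergence follows.

Measuring progress by the moduli of the residuals is an old idea for relaxations of one coordinate at a time. See Ostrowski \cite{Ost56}, and the weighted $\ell_1$ estimate of Frommer and Szyld \cite[(24)]{FS22}, which is the closest argument known to us. The row estimate (\ref{basic}) below is standard and is also used in \cite{SC18}. What we add is the displayed inequality for a whole step of the banded methods, and its use as the entire proof.

Section~2 contains the telescoping lemma and treats GJ and GGS. Section~3 treats GSOR, including overrelaxation. Section~4 works out an example, and Section~5 concludes.

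\section{Generalized Jacobi and Gauss-Seidel Method}

This section fixes the notation and proves the result for the two methods of \cite{Sal07}. Moduli of vectors and matrices, and inequalities between them, are taken entrywise. The spectral radius is denoted by $\rho$.

Fix an integer $m\ge0$ and write
\[
A=T-E-F,
\]
where $T$, $-E$ and $-F$ keep the entries $a_{ij}$ with $|i-j|\le m$, with $i-j>m$ and with $j-i>m$, respectively, and are zero elsewhere. These are the matrices $T_m,E_m,F_m$ of \cite{Sal07,SC18}. The two methods are the iteration (\ref{iter}) with
\[
\text{GJ:}\quad M=T,\ N=E+F;\qquad\qquad
\text{GGS:}\quad M=T-E,\ N=F.
\]
We say that a method \emph{converges} if $M$ and $A$ are nonsingular and $x^{(k)}\to A^{-1}b$ for all $b$ and $x^{(0)}$.

\begin{definition}
A matrix $A$ is SDD if $|a_{ii}|>\sum_{j\ne i}|a_{ij}|$ for every $i$.
\end{definition}

\begin{definition}\label{defM}
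A (nonsingular) $M$-matrix is a matrix $sI-B$ with $B\ge0$ and $s>\rho(B)$.
\end{definition}

\begin{definition}
The comparison matrix $\cm{A}$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H$-matrix if $\cm{A}$ is an $M$-matrix in the sense of Definition~\ref{defM}.
\end{definition}

The only property of $M$-matrices that we need is the Neumann series
\begin{equation}\label{neu}
(sI-B)^{-1}=\sum_{j\ge0}s^{-j-1}B^j\ \ge\ 0 .
\end{equation}

The triangle inequality in each row gives $|Tx|\ge\cm{T}|x|$, $|Ex|\le|E||x|$ and $|Fx|\le|F||x|$. Since $\cm{A}=\cm{T}-|E|-|F|$, it follows that
\begin{equation}\label{basic}
|Tx|-|Ex|-|Fx|\ \ge\ \cm{A}|x|\qquad\text{for all }x\in\mathbb{C}^n .
\end{equation}

Every convergence theorem in this paper comes from the following lemma.

\begin{lemma}\label{lem}
Let $A=M-N$, and let $C$ be a real nonsingular matrix with $C^{-1}\ge0$. Suppose that
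\begin{equation}\label{key}
|Mx|-|Nx|\ \ge\ C|x|\qquad\text{for all }x\in\mathbb{C}^n .
\end{equation}
Then the method {\rm(\ref{iter})} converges, and
\begin{equation}\label{bound}
\sum_{k\ge0}|x^{(k+1)}-x^{(k)}|\ \le\ C^{-1}|b-Ax^{(0)}| .
\end{equation}
\end{lemma}

\begin{proof}
Multiplying (\ref{key}) by $C^{-1}\ge0$ gives
\begin{equation}\label{key2}
|x|\ \le\ C^{-1}\bigl(|Mx|-|Nx|\bigr).
\end{equation}
If $Mx=0$ or $Ax=0$, then $|Mx|\le|Nx|$, and so $x=0$. Hence $M$ and $A$ are nonsingular.

Put $d_k=x^{(k+1)}-x^{(k)}$ and $r_k=b-Ax^{(k)}$. By (\ref{iter}), $Md_k=r_k$ and $Nd_k=r_{k+1}$. Adding (\ref{key2}) for $x=d_0,\dots,d_{p-1}$ gives, for every $p$,
\[
\sum_{k=0}^{p-1}|d_k|\ \le\ C^{-1}\bigl(|r_0|-|r_p|\bigr)\ \le\ C^{-1}|r_0| .
\]
This proves (\ref{bound}). In particular $d_k\to0$, so $r_k=Md_k\to0$ and $x^{(k)}\to A^{-1}b$.
\end{proof}

\begin{theorem}\label{thmGJ}
For every $H$-matrix $A$ and every $m$, the methods GJ and GGS converge, and {\rm(\ref{bound})} holds with $C=\cm{A}$.
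\end{theorem}

\begin{proof}
For both splittings, $|Mx|-|Nx|\ge|Tx|-|Ex|-|Fx|$. By (\ref{neu}) and (\ref{basic}), Lemma~\ref{lem} applies with $C=\cm{A}$.
\end{proof}

The definition of an $M$-matrix printed in \cite{SC18} allows $s=\rho(B)$, but the proofs there use nonsingularity. The next example shows that the theorem is false if $s=\rho(B)$ is allowed, so Definition~\ref{defM} is the reading it requires.

\begin{example}
Let $m=1$, $b=0$ and
\[
A=\begin{bmatrix}1&0&-1\\0&1&0\\1&0&1\end{bmatrix}.
\]
Then $\det A=2$, and $\cm{A}=I-B$ with $B\ge0$ and $\rho(B)=1$. A GJ step maps $(x_1,x_2,x_3)$ to $(x_3,0,-x_1)$, and a GGS step maps it to $(x_3,0,-x_3)$. Neither iteration converges from $(0,0,1)$.
\end{example}

\section{Generalized SOR Method}

We turn to the method introduced by Saha and Chakrabarty.

\begin{definition}[\cite{SC18}]
For $\omega>0$, the GSOR method for (\ref{sys}) is
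\[
(T-\omega E)x^{(k+1)}=\bigl[(1-\omega)T+\omega F\bigr]x^{(k)}+\omega b .
\]
\end{definition}

After division by $\omega$, this is (\ref{iter}) with
\begin{equation}\label{gsor}
M=\tfrac1\omega T-E,\qquad N=\bigl(\tfrac1\omega-1\bigr)T+F .
\end{equation}
Now $T$ occurs in both $M$ and $N$. We let the two multiples of the vector $|Tx|$ cancel before looking at the entries of $T$.

\begin{theorem}\label{thmGSOR}
For every $H$-matrix $A$, every $m$ and every $\omega\in(0,1]$, the GSOR method converges, and {\rm(\ref{bound})} holds with $C=\cm{A}$.
\end{theorem}

\begin{proof}
Since $\frac1\omega-1\ge0$,
\[
|Mx|-|Nx|\ \ge\ \tfrac1\omega|Tx|-|Ex|-\bigl(\tfrac1\omega-1\bigr)|Tx|-|Fx|
\ =\ |Tx|-|Ex|-|Fx| .
\]
By (\ref{neu}) and (\ref{basic}), Lemma~\ref{lem} applies with $C=\cm{A}$.
\end{proof}

This completes the proof of the main theorem. The results of \cite{Sal07} quoted in the introduction, and \cite[Theorems 3.13 and 3.17]{SC18}, are special cases.

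\begin{corollary}\label{cor}
If $A$ is SDD or an $M$-matrix, then GJ, GGS, and GSOR with $0<\omega\le1$ converge for every $m$.
\end{corollary}

\begin{proof}
It suffices to show that $A$ is an $H$-matrix. If $A$ is SDD, put $s=\max_i|a_{ii}|$. Then $B=sI-\cm{A}$ is nonnegative and $\rho(B)\le\|B\|_\infty<s$. If $A$ is an $M$-matrix, its off-diagonal entries are nonpositive and $A^{-1}\ge0$. Thus $1=(AA^{-1})_{ii}\le a_{ii}(A^{-1})_{ii}$, so $a_{ii}>0$ and $\cm{A}=A$.
\end{proof}

The remaining convergence result of Saha and Chakrabarty concerns overrelaxation \cite[Theorem 3.14]{SC18}. It states that GSOR converges for an $M$-matrix if
\[
0<\omega<\frac{2}{1+\rho\bigl(T^{-1}(E+F)\bigr)}
\qquad\text{and}\qquad \rho(T^{-1}E)<\frac1\omega .
\]
For an $M$-matrix we have $\cm{T}=T$ and $E,F\ge0$. Hence the next theorem contains this result, without the second hypothesis. For $m=0$ the interval is classical; see \cite{Var76}.

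\begin{theorem}\label{thmOver}
Let $A$ be an $H$-matrix. Then $\cm{T}$ is nonsingular, and GSOR converges whenever
\[
0<\omega<\frac{2}{1+\rho(J)},\qquad\text{where } J=\cm{T}^{-1}(|E|+|F|).
\]
\end{theorem}

\begin{proof}
Write $\cm{A}=sI-B$ as in Definition~\ref{defM}. Then $\cm{T}=sI-B'$ with $0\le B'\le B$. The series (\ref{neu}) for $B'$ is dominated by the series for $B$, so $\cm{T}^{-1}$ exists and is nonnegative. Hence $J\ge0$.

By Theorem~\ref{thmGSOR} we may assume $\omega>1$. Put $\theta=\frac2\omega-1$, so that $\theta>\rho(J)\ge0$. Then
\begin{align*}
|Mx|-|Nx|\ &\ge\ \tfrac1\omega|Tx|-|Ex|-\bigl(1-\tfrac1\omega\bigr)|Tx|-|Fx|\\
&=\ \theta|Tx|-|Ex|-|Fx|\ \ge\ \cm{T}(\theta I-J)|x| .
\end{align*}
By (\ref{neu}), $(\theta I-J)^{-1}\ge0$. So Lemma~\ref{lem} applies with $C=\cm{T}(\theta I-J)$.
\end{proof}

\begin{remark}
The spectral form of these theorems can also be read off from (\ref{key2}). If $Nx=\lambda Mx$ with $|\lambda|\ge1$, then $|Mx|\le|Nx|$, so $x=0$. Thus $\rho(M^{-1}N)<1$. Also, (\ref{bound}) applied from step $p$ onwards gives the componentwise error bound
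\[
|A^{-1}b-x^{(k)}|\le C^{-1}|b-Ax^{(p)}|\qquad\text{for all }k\ge p .
\]
\end{remark}

\begin{remark}
In Theorems~\ref{thmGJ} and~\ref{thmGSOR}, the matrix $C=\cm{A}$ does not depend on the method, on $m$ or on $\omega$. All three may therefore change at every step, a situation that the spectral radii of the individual steps do not settle. Let step $k$ use the matrix $M_k$ and the factor $\omega_k\in(0,1]$, with $\omega_k=1$ for GJ and GGS. The same telescoping sum gives (\ref{bound}), so $x^{(k)}$ and $r_k$ have limits. The matrices $\omega_kM_k$ are bounded, so $\sum_k\omega_k|r_k|=\sum_k|\omega_kM_kd_k|$ is finite. Hence $x^{(k)}\to A^{-1}b$ provided that $\sum_k\omega_k=\infty$.
\end{remark}

\section{Numerical Illustration}

We give one example in exact arithmetic. It shows that (\ref{bound}) can be attained, and that the cancellation in Theorem~\ref{thmGSOR} is lost if $M$ and $N$ are estimated entry by entry. Take $m=1$, $\omega=\frac12$, $x^{(0)}=0$ and $b=e=(1,1,1)^T$. The matrix $A$ and its splitting (\ref{gsor}) are
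\[
A=\begin{bmatrix}3&-1&-1\\-1&3&-1\\-1&-1&3\end{bmatrix},\quad
M=\begin{bmatrix}6&-2&0\\-2&6&-2\\-1&-2&6\end{bmatrix},\quad
N=\begin{bmatrix}3&-1&1\\-1&3&-1\\0&-1&3\end{bmatrix}.
\]
Here $A=\cm{A}$ is SDD and the solution is $e$. We find
\[
M^{-1}=\frac1{82}\begin{bmatrix}16&6&2\\7&18&6\\5&7&16\end{bmatrix},\qquad
NM^{-1}=\frac1{82}\begin{bmatrix}46&7&16\\0&41&0\\8&3&42\end{bmatrix}.
\]
All residuals $r_k=(NM^{-1})^ke$ and all steps $d_k=M^{-1}r_k$ are therefore nonnegative. Thus $\sum_k|d_k|=e=\cm{A}^{-1}|r_0|$, and (\ref{bound}) is an equality.

For comparison, $A=M-N$ is called an $H$-splitting if $\cm{M}-|N|$ is an $M$-matrix \cite{FS92}. The convergence of such splittings is the case $C=\cm{M}-|N|$ of Lemma~\ref{lem}. In this example, however,
\[
\cm{M}-|N|=\begin{bmatrix}3&-3&-1\\-3&3&-3\\-1&-3&3\end{bmatrix}
\]
maps $e$ to a negative vector, so it is not an $M$-matrix. Moreover,
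\[
\cm{M}^{-1}|N|\,e=e+\tfrac1{82}(36,67,42)^T ,
\]
so the usual majorant $\cm{M}^{-1}|N|$ has spectral radius greater than $1$, and no norm estimate of it can prove convergence. To use majorization one would first multiply the system by $T^{-1}$ and then, for a general $H$-matrix, invoke Ostrowski's inequality $|T^{-1}|\le\cm{T}^{-1}$. The proof of Theorem~\ref{thmGSOR} needs neither step.

\section{Conclusion}

When $\cm{A}$ is a nonsingular $M$-matrix, the convergence of GJ, GGS, and GSOR with $0<\omega\le1$ follows from the single inequality $|Mx|-|Nx|\ge\cm{A}|x|$. It shows that the methods are well defined, and summing it over the steps proves convergence with an explicit bound. Changing the matrix on its right side covers $1<\omega<2/(1+\rho(J))$. All six convergence theorems proved in \cite{SC18} are obtained in this way, without determinants, regular splittings or Perron--Frobenius theory.

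\end{document}
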